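\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent[{\bf #1}]}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sf Global Approximation of Randomly Perturbed Bilevel Programs with
Uncertain Linear Constraints of Any Fixed Coupling Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
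\maketitle

\begin{abstract}
We study bilevel programs with bounded variables in which the follower solves the robust counterpart of an uncertain linear program and the leader shifts its right-hand sides through a matrix of rank $r$. Such programs are NP-hard even for $r=1$ and without uncertainty. We assume that the follower's cost and the nominal coefficients of the linking constraints, suitably normalized, carry independent Gaussian noise of standard deviation $\sigma\le1$. We then construct convex sets whose union encloses the graph of the follower's solution map to within $\epsilon$ and whose expected number is at most
$$(r+1)^{O(r)}\Big(\frac{n+L}{\sigma\epsilon}\Big)^{r},$$
where $n$ is the number of follower variables and $L$ bounds the shifts. The uncertainty sets are arbitrary compact sets, and no Slater or closed cone condition is needed. For every fixed $r$ and a convex Lipschitz objective, an expected polynomial number of exactly solved convex programs therefore yields a certified approximate global solution of the perturbed program. Upper-level constraints that involve the follower are met approximately. Nonconvex polynomial objectives are covered when the number of leader variables is fixed. Under spectrahedral uncertainty the construction uses only semidefinite programs. The power $\epsilon^{-r}$ in the number of convex sets is optimal.

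\medskip
{\bf Key words.} Bilevel programming, robust optimization, smoothed analysis, global optimization, semidefinite programming, Macbeath regions.
\end{abstract}

\section{Introduction}

In a bilevel program a leader chooses $x$, and a follower answers with an optimal solution $y$ of a problem that depends on $x$. Chuong and Jeyakumar \cite{CJ} introduced a model in which both players protect their linear constraints against data uncertainty in the sense of robust optimization \cite{BEN}. With bounded variables, their model reads
\begin{equation}\label{RP}\tag{RP}
\begin{array}{cl}
\displaystyle\min_{x\in X,\ y}& f(x,y)\\
\mbox{subject to}& \tilde a_i^\top x+\tilde b_i^\top y\le\tilde c_i,\quad
\forall(\tilde a_i,\tilde b_i,\tilde c_i)\in\widetilde U_i,\ i=1,\ldots,l,\\[2pt]
& y\in Y(x):={\rm argmin}\{d^\top z\mid z\in\Gamma(x)\},
\end{array}
\end{equation}
where
$$\Gamma(x):=\{z\in Z\mid c_j^\top x+a_j(u_j)^\top z\le b_j(u_j),\ \forall u_j\in U_j,\ j=1,\ldots,q\}.$$
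Here $a_j(u)=a_j^0+\sum_{i=1}^su^ia_j^i$ and $b_j(u)=b_j^0+\sum_{i=1}^su^ib_j^i$, and all uncertainty sets are nonempty and compact. The sets $X\subset\R^m$ and $Z\subset[0,1]^n$ are nonempty, compact and convex. The set $Z$ collects the follower's constraints, robust or not, in which $x$ does not occur. The $q$ displayed constraints are the {\it linking constraints}. Let $C$ and $A$ be the matrices with rows $c_j^\top$ and $a_j^{0\top}$. We call $r:={\rm rank}\,C\ge1$ the {\it coupling rank}; note that $r\le\min\{m,q\}$. We fix $L$ with $\|Cx\|\le L$ on $X$.

\medskip
For box uncertainty, a coercive polynomial $f$ and a Slater condition at every $x$, it is proved in \cite{CJ} that a hierarchy of semidefinite programs (SDPs) converges to the robust optimal value. See \cite{JLLP} for hierarchies without uncertainty. For ball and spectrahedral uncertainty, \cite{CJ} characterizes the follower's solutions when a certain cone is closed. This leaves open how to handle general uncertainty sets without regularity conditions, and how much convex programming is needed to reach a given accuracy.

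In the worst case the second question has a discouraging answer. Optimistic bilevel linear programs are tractable when the number of follower variables or of follower constraints is fixed; see \cite{Deng,BD} and the references in \cite{BD}. But Sugishita and Carvalho \cite{SC} proved NP-hardness for a single leader variable occurring in a single linking constraint. Moreover, small perturbations cannot in general enforce the usual nondegeneracy conditions at all leader decisions \cite{JHHZ}.

\medskip
We show that, for each fixed coupling rank, the difficulty of approximating \eqref{RP} disappears in the smoothed model of Spielman and Teng \cite{ST}. Our assumption is the following.

\begin{itemize}
\item[{\bf (G)}] The entries of the matrix $\binom{A}{d^\top}$ are independent Gaussian variables of standard deviation $\sigma\in(0,1]$, and each column of its mean has Euclidean norm at most $1$. All other data are deterministic.
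\end{itemize}

The bound on the mean is a choice of scale. The set $Z$ and the uncertainty sets are not perturbed and may be arbitrarily degenerate. The object that we compute is a cover in the following sense, where $\gph Y:=\{(x,y)\mid x\in X,\ y\in Y(x)\}$.

\begin{Definition}
Convex sets $S_1,\ldots,S_N\subset X\times\R^n$ form an {\it $\epsilon$-cover} if their union contains $\gph Y$ and if, for each $(x,z)$ in the union, $Y(x)\ne\emptyset$ and $\|z-y\|_\infty\le\epsilon$ for all $y\in Y(x)$.
\end{Definition}

The error is measured against {\it exact} solutions of the follower. A small gap in the follower's cost would not be enough, since a nearly optimal $z$ can be far from $Y(x)$. Our contributions are as follows.

\begin{itemize}
\item {\bf Small convex covers for every coupling rank.} Under (G), an algorithm computes an $\epsilon$-cover with
$$\E N\le(r+1)^{O(r)}\Big(\frac{n+L}{\sigma\epsilon}\Big)^r$$
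(Theorem~\ref{main}). Each member is the robust feasible set of the follower, cut by at most $2(r+1)$ linear inequalities. The bound does not depend on the complexity of $Z$ or of the uncertainty sets. It has the order in $\epsilon$ of a grid for a Lipschitz map of $r$ variables, although no modulus of continuity of $Y$ is assumed or used.

\item {\bf Global values by polynomially many convex programs.} Under (G), for fixed $r$ and convex Lipschitz $f$, the cover gives a valid lower bound and an approximate global solution, without any constraint qualification (Theorem~\ref{value}). For semidefinite representable data all subproblems are SDPs. Any polynomial $f$ can be treated when $m$ is fixed (Theorem~\ref{nonconvex}).

\item {\bf Lower bounds.} The order $\epsilon^{-r}$ is optimal for $\epsilon$-covers, even with $n$, $L$ and a small $\sigma$ fixed (Theorem~\ref{sharp}). Under the randomized exponential time hypothesis, no algorithm for the smoothed problem has exponent $o(r)$ (Proposition~\ref{eth}).
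\end{itemize}

These results have three limitations. They concern the perturbed instance and not its mean. We count exactly solved convex subproblems and do not analyze bit complexity. Upper-level constraints that involve $y$ are satisfied only up to a tolerance proportional to $\epsilon$.

\medskip
The proof views $\gph Y$ as part of the shadow boundary of a convex set under a random projection to $\R^{r+1}$. Its closest antecedent is the theorem of Ewald, Larman and Rogers \cite{ELR} that almost no direction is parallel to a segment in the boundary of a convex body. That theorem already accounts for the almost sure uniqueness of the follower's solution. Its proof compares the volumes of Macbeath regions \cite{Mac} with the volume of a boundary layer, and we turn this idea into a bound on the work of an adaptive search. Nets of Macbeath regions, and the exponent in Lemma~\ref{deep}, are known from convex approximation \cite{AFM,AM}. Exposing the random coefficients of one variable at a time is the device of Beier and V\"ocking \cite{BV}. Smoothed bounds for Pareto sets \cite{MO,BR} and for shadows of polyhedra \cite{ST,DH} are related. They count finitely many solutions or vertices, and do not apply to the curved, unperturbed constraints allowed here.

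Section 2 describes the projection. Section 3 contains the counting estimates, and Section 4 the algorithm and the matching lower bound. Section 5 treats global optimal values. The Appendix proves the conditional hardness result.

\section{Lower Level Problems as Random Projections}

We write $\|\cdot\|$ for the Euclidean norm and $\kappa_k$ for the volume of the unit ball of $\R^k$. A {\it convex body} is a compact convex set with nonempty interior. Throughout,
$$k:=r+1\ge2,$$
and $a\lesssim b$ means $a\le k^{ck}\,b$ with an absolute constant $c$.

\medskip
The linking constraints can be written as $Cx+Az+h(z)\le0$, where
$$h_j(z):=\max_{u\in U_j}\Big\{\sum_{i=1}^su^ia_j^{i\top}z-b_j(u)\Big\}$$
is finite, convex and deterministic. Let the columns of $Q\in\R^{q\times r}$ be an orthonormal basis of the range of $C$. Put
$$A_\perp:=(I-QQ^\top)A,\qquad W:=\binom{-Q^\top A}{d^\top}\in\R^{k\times n},\qquad
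R:=L+\sum_{i=1}^n\big\lceil\|w_i\|\big\rceil,$$
where $w_1,\ldots,w_n$ are the columns of $W$. Under (G), the variables $A_\perp,w_1,\ldots,w_n$ are independent, and $w_i$ is Gaussian with covariance $\sigma^2I_k$ and a mean of norm at most $1$.

Writing $v=(\bar v,\tau)\in\R^r\times\R$, define the compact convex sets
\begin{equation}\label{K}
\begin{split}
K&:=\{(v,z)\in\R^k\times Z\mid Q\bar v+A_\perp z+h(z)\le0,\ \|\bar v\|_\infty\le R,\ 0\le\tau\le R\},\\
P&:=\pi(K),\qquad\mbox{where}\quad \pi(v,z):=v+Wz.
\end{split}
\end{equation}
The purpose of these coordinates is that $K$ depends on $W$ only through the discrete variable $R$. The set $P$ lies in the ball of radius $(\sqrt k+1)R$ about the origin. For $p\in P$, the {\it widths} of the fibre over $p$ are
$$\omega_i(p):=\max\{z_i-z_i'\mid (v,z),(v',z')\in K\cap\pi^{-1}(p)\},\qquad
\omega(p):=\max_{1\le i\le n}\omega_i(p).$$
Each $\omega_i$ is nonnegative and concave on $P$. Finally, let $\Lambda(x,z):=(Q^\top Cx,\ d^\top z)\in\R^k$.

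\begin{Lemma}\label{shadow}{\bf (Robust solutions lie over the boundary)}
Let $x\in X$, $z\in\Gamma(x)$ and $y\in Y(x)$. Then

{\rm(i)} there is $v$ with $(v,z)\in K$ and $\pi(v,z)=\Lambda(x,z)$;

{\rm(ii)} $\|z-y\|_\infty\le\omega(\Lambda(x,z))$;

{\rm(iii)} $\Lambda(x,y)\in\partial P$.
\end{Lemma}

\noindent{\bf Proof.} The first $r$ coordinates of $\pi(v,z)$ equal $Q^\top Cx$ exactly when $\bar v=Q^\top(Cx+Az)$. In that case $Q\bar v+A_\perp z=Cx+Az$ and $\|\bar v\|\le R$. Taking $\tau=0$ proves (i).

The same construction for $y$, with $\tau=d^\top(z-y)\in[0,R]$, gives a second point of $K$ over $\Lambda(x,z)$. This proves (ii).

If $(v',z')\in K$ lay over $(Q^\top Cx,t)$ with $t<d^\top y$, then $z'\in\Gamma(x)$ and $d^\top z'\le t$, contradicting the optimality of $y$. Together with (i), this proves (iii). $\hfill\Box$

\medskip
It is thus enough to cover $\partial P$ by few convex sets on which $\omega\le\epsilon$. For a convex body $B\subset\R^j$ and $p\in\inte B$, define the centered {\it Macbeath region}, the {\it depth}, and a measure on $\inte B$ by
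$$M_B(p):=\{e\mid p\pm e\in B\},\qquad \delta_B(p):=\dist(p,\partial B),\qquad
\mu_B(E):=\int_E\frac{dp}{\vol M_B(p)}.$$
We drop the subscript when $B$ is clear. The next facts are classical \cite{Mac,ELR}, and we include their short proofs.

\begin{Lemma}\label{mac}{\bf (Macbeath regions)}
Let $p,p'\in\inte B$ and $0<\alpha\le1/2$.

{\rm(i)} If $p'\in p+\alpha M(p)$, then $(1-\alpha)M(p)\subset M(p')\subset(1+\alpha)M(p)$ and $(1-\alpha)\delta(p)\le\delta(p')\le(1+\alpha)\delta(p)$.

{\rm(ii)} $\mu(p+\alpha M(p))\ge(\alpha/2)^j$.

{\rm(iii)} If $p+\alpha M(p)$ meets $p'+\alpha M(p')$, then $p'\in p+\frac{2\alpha}{1-\alpha}M(p)$.
\end{Lemma}

\noindent{\bf Proof.} Let $p'=p+\alpha e$ with $e\in M(p)$. The two inclusions in (i) follow from
$$p'\pm(1-\alpha)e'=\alpha(p+e)+(1-\alpha)(p\pm e'),\qquad
p\pm\frac{e'}{1+\alpha}=\frac{(p'\pm e')+\alpha(p-e)}{1+\alpha}.$$
The inequalities follow because $\delta(p)$ is the radius of the largest centered ball in $M(p)$. By (i), the measure in (ii) is at least $(\alpha/(1+\alpha))^j$. For (iii), apply (i) at a common point to get $M(p')\subset\frac{1+\alpha}{1-\alpha}M(p)$, and use $p'-p\in\alpha M(p)+\alpha M(p')$. $\hfill\Box$

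\medskip
The width at one point controls the widths on a dilated Macbeath region. If $p\in\inte P$ and $\theta>0$, then
\begin{equation}\label{harnack}
\omega(p')\le(1+\theta)\,\omega(p)\qquad\mbox{for all }p'\in P\cap\big(p+\theta M_P(p)\big).
\end{equation}
Indeed, for $p'=p+\theta e$ we have $p=(p'+\theta(p-e))/(1+\theta)$, and each $\omega_i$ is concave and nonnegative.

\section{Counting Points with Wide Fibres}

From now on $\alpha:=1/(65k)$. A subset of $\inte B$ is {\it separated} if the regions $p+\alpha M_B(p)$ about its points are pairwise disjoint. We shall bound the size of a separated set on which $\omega$ is large. Deep points are counted deterministically, and the noise is needed only near the boundary.

We use the following standard estimate. If $B\subset\R^k$ is a convex body in a ball of radius $\rho$, then
\begin{equation}\label{layer}
\vol\{p\in B\mid\dist(p,\partial B)<t\}\le t\cdot{\rm area}(\partial B)\le t\,k\kappa_k\rho^{r}.
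\end{equation}

The exponent in the first lemma is known \cite{AFM}. We give a proof that controls the dependence on $k$ and does not require $P$ to be well rounded.

\begin{Lemma}\label{deep}{\bf (Deep points)}
Let $P\subset\R^k$ be a convex body in a ball of radius $\rho$, and let $\eta>0$. A separated set contains $\lesssim(\rho/\eta)^{r/2}$ points of depth at least $\eta$.
\end{Lemma}

\noindent{\bf Proof.} By \cite[Chapter 2]{NN}, $P$ has a self-concordant barrier with parameter $\vartheta=O(k)$. In particular, there is a $C^2$ function $\Phi$ on $\inte P$ with positive definite Hessian such that, for all $p\in\inte P$ and $p'\in P$,
$$\{e\mid e^\top\nabla^2\Phi(p)e\le1\}\subset P-p,\qquad \nabla\Phi(p)^\top(p'-p)\le\vartheta.$$
The first property gives $1/\vol M(p)\le\kappa_k^{-1}\sqrt{\det\nabla^2\Phi(p)}$. The second gives $\|\nabla\Phi(p)\|\le\vartheta/\delta(p)$.

Let $E_t:=\{p\in\inte P\mid t\le\delta(p)<2t\}$. Since $\nabla\Phi$ is injective,
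$$\int_{E_t}\det\nabla^2\Phi=\vol\nabla\Phi(E_t)\le\kappa_k(\vartheta/t)^k.$$
The Cauchy--Schwarz inequality and \eqref{layer} now yield
$$\mu(E_t)\le\kappa_k^{-1}\big(2tk\kappa_k\rho^r\big)^{1/2}\big(\kappa_k(\vartheta/t)^k\big)^{1/2}
=(2k\vartheta^k)^{1/2}(\rho/t)^{r/2}.$$
Summing over $t=\eta/2,\eta,2\eta,\ldots$, we get $\mu\{\delta\ge\eta/2\}\lesssim(\rho/\eta)^{r/2}$. By Lemma~\ref{mac}, the disjoint regions about the points being counted lie in $\{\delta\ge\eta/2\}$, and each has measure at least $(\alpha/2)^k$. $\hfill\Box$

\medskip
The next lemma is the main estimate. The separated set in it may depend on the direction of projection, and this is what permits an adaptive algorithm.

\begin{Lemma}\label{shallow}{\bf (Shallow points with long fibres)}
Let $B\subset\{v\in\R^k\mid\|v\|\le\rho\}\times[0,1]$ be a convex body, and let $\gamma,\eta>0$. For $w\in\R^k$ put $\pi_w(v,t):=v+tw$ and $P_w:=\pi_w(B)$. There is a measurable function $H:\R^k\to[0,\infty]$ with
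$$\int_{\R^k}H(w)\,dw\lesssim\frac{\eta\,\rho^r}{\gamma^{k+1}}$$
and the following property. For each $w$, a separated subset of $\inte P_w$ contains at most $H(w)$ points $p$ of depth less than $\eta$ for which the interval $\{t\mid(p-tw,t)\in B\}$ has length at least $\gamma$.
\end{Lemma}

\noindent{\bf Proof.} Let $B_t:=\{v\mid(v,t)\in B\}$ and
$$E:=\{(v,t)\in\inte B\mid\dist(v,\partial B_t)<2\eta\}.$$
This set does not depend on $w$. Applying \eqref{layer} to each slice gives $\vol E\le2\eta k\kappa_k\rho^r$. Define
$$E(w):=\Big\{b\in E\ \Big|\ \frac\gamma4(-w,1)\in M_B(b)\Big\},\qquad
H(w):=(2/\alpha)^{k+1}\mu_B(E(w)).$$

\step{Lifting the regions} Let $p$ be one of the points being counted, and let $\hat p$ be the midpoint of the segment $B\cap\pi_w^{-1}(p)$. Since $\pi_w(\inte B)=\inte P_w$, this segment meets $\inte B$. Hence $\hat p\in\inte B$, and
$$\frac\gamma2(-w,1)\in M_B(\hat p),\qquad \pi_w(M_B(\hat p))\subset M_{P_w}(p).$$
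By the second relation, the lifted regions $\hat p+\alpha M_B(\hat p)$ are pairwise disjoint.

Let $b=(v,t)$ lie in such a region. Lemma~\ref{mac}(i), applied in $B$, gives $\frac\gamma4(-w,1)\in M_B(b)$. Applied in $P_w$, it shows that $\pi_w(b)$ has depth less than $2\eta$. As $B_t+tw\subset P_w$, it follows that $\dist(v,\partial B_t)<2\eta$. Thus every lifted region lies in $E(w)$, and by Lemma~\ref{mac}(ii) there are at most $H(w)$ of them.

\step{Integrating over the direction} For $b\in E$ let $\Omega_b:=\{w\mid b\in E(w)\}$. The convex set $M_B(b)$ contains the cone $\{t(-w,1)\mid w\in\Omega_b,\ 0\le t\le\gamma/4\}$. Therefore
$$\frac{(\gamma/4)^{k+1}}{k+1}\,\vol\Omega_b\le\vol M_B(b).$$
By Tonelli's theorem,
$$\int_{\R^k}\mu_B(E(w))\,dw=\int_E\frac{\vol\Omega_b}{\vol M_B(b)}\,db\le(k+1)(4/\gamma)^{k+1}\vol E,$$
and the result follows. $\hfill\Box$

\medskip
We return to the random sets in \eqref{K}. For $\epsilon\in(0,1]$ put
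\begin{equation}\label{constants}
\lambda:=3(k+1),\qquad\theta:=4k\lambda,\qquad\gamma:=\frac{\epsilon}{1+\theta}.
\end{equation}
A point $p\in P$ is {\it wide} if $\omega(p)\ge\gamma$, and {\it narrow} otherwise.

\begin{Proposition}\label{count}{\bf (Expected number of wide points)}
Assume {\rm(G)}. Almost surely, either $\omega\equiv0$ on $P$ or $P$ has nonempty interior. Moreover, there is a random variable $N^*$ with
$$\E N^*\lesssim\Big(\frac{n+L}{\sigma\epsilon}\Big)^r$$
such that, almost surely, every separated set of wide points in $\inte P$ has at most $N^*$ elements.
\end{Proposition}

\noindent{\bf Proof.} Put $R_0:=n+L$ and $\eta:=\sigma^2\epsilon^2/R_0$. A standard Gaussian vector $g\in\R^k$ satisfies $\E\|g\|^{2k}\le(3k)^k$. Minkowski's inequality then gives
\begin{equation}\label{moment}
(\E R^k)^{1/k}\le L+n(2+\sqrt{3k})\le4\sqrt k\,R_0.
\end{equation}
By Lemma~\ref{deep}, a separated set has $\lesssim(R/\eta)^{r/2}$ points of depth at least $\eta$. By \eqref{moment}, the expectation of this bound is $\lesssim(R_0/\eta)^{r/2}=(R_0/(\sigma\epsilon))^r$.

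\step{Exposing one column} Fix $i$, and condition on $A_\perp$ and on all $w_j$ with $j\ne i$. Let $R':=L+\sum_{j\ne i}\lceil\|w_j\|\rceil$. For an integer $a\ge1$, consider the shell $a-1<\|w_i\|\le a$. On this shell $R=R'+a$, so $K$ does not depend on $w_i$. Neither does
$$B^a:=\Big\{\Big(v+\sum_{j\ne i}z_jw_j,\ z_i\Big)\ \Big|\ (v,z)\in K\Big\}\subset\R^{k+1}.$$
We have $P=\pi_{w_i}(B^a)$, and $\omega_i(p)$ is the length of $\{t\mid(p-tw_i,t)\in B^a\}$.

If $B^a$ has empty interior, then $(-w_i,1)$ is parallel to its affine hull only for a null set of $w_i$. Outside this set, $\omega_i\equiv0$. If $B^a$ has nonempty interior, then so has $P$. Since there are countably many pairs $(i,a)$, the first assertion follows.

When $B^a$ has nonempty interior, apply Lemma~\ref{shallow} with $\rho=(\sqrt k+1)(R'+a)$. On the shell, the density of $w_i$ is at most $\sigma^{-k}\exp(-\max\{a-2,0\}^2/2)$. Hence the number of points of a separated set with depth less than $\eta$ and $\omega_i\ge\gamma$ is bounded by a variable whose conditional expectation is
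$$\lesssim\sum_{a\ge1}\frac{e^{-\max\{a-2,0\}^2/2}}{\sigma^k}\cdot\frac{\eta\,(R'+a)^r}{\gamma^{k+1}}
\lesssim\frac{\eta\,(R'+1)^r}{\sigma^{r+1}\epsilon^{r+2}}.$$
Here we used $R'+a\le a(R'+1)$. Since $R'+1\le R$ almost surely, \eqref{moment} shows that the unconditional expectation is
$$\lesssim\frac{\eta R_0^r}{\sigma^{r+1}\epsilon^{r+2}}=\frac{\sigma}{R_0}\Big(\frac{R_0}{\sigma\epsilon}\Big)^r.$$
Let $N^*$ be the sum of these $n$ variables and the bound for the deep points. As $n\sigma\le R_0$, the proof is complete. $\hfill\Box$

\section{Convex Covers of the Robust Solution Map}

By an {\it elementary program} we mean the maximization of a linear function over $K\times K$ subject to linear equations. Up to a linear change of variables and simple bounds, it consists of two copies of the follower's robust constraints. One elementary program computes $\omega_i(p)$, or $\max_P\omega_i$, or the maximum of a linear function over $P$. The same holds for linear optimization over $M(p)=M_P(p)$, because
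$$M(p)=\{\pi(v,z)-p\mid(v,z),(v',z')\in K,\ \pi(v,z)+\pi(v',z')=2p\}.$$

We use the following result of Awerbuch and Kleinberg \cite{AK}. If a compact set $T$ spans $\R^j$, then $O(j^2\log j)$ linear optimizations over $T$ produce points $e_1,\ldots,e_j\in T$ such that every point of $T$ equals $\sum_it_ie_i$ with all $|t_i|\le2$. Suppose that $P$ has nonempty interior. We apply this result in two ways.

First, for $p\in\inte P$ and $T=M(p)$, it gives a parallelepiped $D(p):=\{\sum_it_ie_i\mid|t_i|\le1/k\}$ with
\begin{equation}\label{frame}
D(p)\subset M(p)\subset2kD(p).
\end{equation}
Second, for $T=P\times\{1\}$, it gives $k+1$ affinely independent points of $P$ with respect to which every point of $P$ has barycentric coordinates in $[-2,2]$. Let $p_0$ be their mean. For $p\in P$, the barycentric coordinates of $p_0\pm(p-p_0)/\lambda$ are at least $\frac1{k+1}-\frac3\lambda=0$. Thus
\begin{equation}\label{start}
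P-p_0\subset\lambda M(p_0).
\end{equation}

\medskip
\noindent{\bf Algorithm.} The input is the perturbed instance and $\epsilon\in(0,1]$. The constants are those of \eqref{constants}.
\begin{enumerate}
\item If $K=\emptyset$, return the empty family. If $\max_P\omega\le\epsilon$, return the single set $\{(x,z)\mid x\in X,\ z\in\Gamma(x)\}$.
\item Start a list of {\it centers} with $p_0$. Whenever a center $p$ is added, compute $D(p)$ and $\omega(p)$.
\item While some wide center $p$ is unprocessed, process it as follows. Run through the regular grid of $(34k+1)^k$ points of the parallelepiped $p+\frac12D(p)$. Add each grid point to the list unless it lies in $p'+\frac1{16}D(p')$ for a center $p'$ already listed.
\item For each narrow center $p$, return the set
$$S(p):=\{(x,z)\mid x\in X,\ z\in\Gamma(x),\ \Lambda(x,z)\in p+\theta D(p)\}.$$
\end{enumerate}

The algorithm needs to know neither $\sigma$ nor the mean of the data.

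\begin{Theorem}\label{main}{\bf (Convex covers of expected polynomial size)}
Assume {\rm(G)} and let $\epsilon\in(0,1]$. Almost surely, the algorithm is well defined, stops, and returns an $\epsilon$-cover $S_1,\ldots,S_N$ by compact convex sets. There is an absolute constant $c$ such that
$$\E N\le(r+1)^{cr}\Big(\frac{n+L}{\sigma\epsilon}\Big)^r,$$
and the expected number of elementary programs solved is at most $n$ times the right-hand side.
\end{Theorem}

\noindent{\bf Proof.} If the algorithm stops in Step 1, its answer is correct by Lemma~\ref{shadow}. Otherwise $P$ almost surely has nonempty interior, by Proposition~\ref{count}. All centers then lie in $\inte P$, by Lemma~\ref{mac}(i).

\step{Bounding the number of centers} If $p'$ is listed after $p$, then $p'\notin p+\frac1{16}D(p)$. By \eqref{frame}, $p'\notin p+\frac1{32k}M(p)$. Since $2\alpha/(1-\alpha)\le1/(32k)$, Lemma~\ref{mac}(iii) shows that the list is separated at all times. It therefore never contains more than $N^*$ wide centers, nor more than $1+(34k+1)^kN^*$ centers in total. Each center costs $n+O(k^2\log k)$ elementary programs, and so does the initialization. Proposition~\ref{count} now gives termination and both bounds.

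\step{Neighborhoods of wide centers are covered} We claim that, at termination, every wide center $p$ satisfies
\begin{equation}\label{closed}
p+\tfrac12D(p)\subset\bigcup_{p'\ {\rm center}}\big(p'+\tfrac18D(p')\big).
\end{equation}
Let $b\in p+\frac12D(p)$. There is a grid point $g$ with $b-g\in\frac1{68k}D(p)$. There is also a center $p'$, possibly $g$ itself, with $g\in p'+\frac1{16}D(p')$. By \eqref{frame} and Lemma~\ref{mac}(i),
$$D(p)\subset M(p)\subset2M(g)\subset\tfrac{17}8M(p')\subset\tfrac{17k}4D(p').$$
Hence $b-g\in\frac1{16}D(p')$, which proves \eqref{closed}.

\step{The boundary is covered} Let $V$ and $V'$ be the unions of the sets $p+\frac18D(p)$ over the wide and the narrow centers, respectively. Both are compact subsets of $\inte P$, and $p_0\in V\cup V'$.

Fix $b\in\partial P$, and suppose that the segment $[p_0,b]$ misses $V'$. Its intersection with $V$ is then nonempty and closed, and it is relatively open by \eqref{closed}. This forces $b\in V$, which is impossible. So there are a narrow center $p$ and $t\in(0,1]$ such that
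$$b_t:=(1-t)b+tp_0\in p+\tfrac18D(p).$$
By convexity, $tM(p_0)\subset M(b_t)$. Using \eqref{start} and Lemma~\ref{mac}(i), we obtain
$$b-b_t=t(b-p_0)\in\lambda M(b_t)\subset\tfrac98\lambda M(p).$$
Therefore $b\in p+2\lambda M(p)\subset p+\theta D(p)$. By Lemma~\ref{shadow}(iii), the returned sets cover $\gph Y$.

\step{Accuracy} Let $(x,z)\in S(p)$ for a narrow center $p$. The set $\Gamma(x)$ is nonempty and compact, so $Y(x)\ne\emptyset$. For $y\in Y(x)$, Lemma~\ref{shadow}(ii) and \eqref{harnack} give
$$\|z-y\|_\infty\le\omega(\Lambda(x,z))\le(1+\theta)\,\omega(p)<\epsilon.$$
This completes the proof. $\hfill\Box$

\medskip
Apart from the elementary programs, the algorithm performs only linear algebra. The number of these operations is $k^{O(k)}$ times a polynomial in $m$, $n$, $q$ and the number of centers.

Without noise, the size of a cover can be exponential even when $r=1$. The example below is a variant of the digit extraction used in \cite{SC}.

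\begin{Example}{\bf (The role of the perturbation)}
Let $n\ge2$, $X=[0,1]$, $d_i=5^{-i}$ and
$$Z=\{z\in[0,1]^n\mid z_{i+1}\ge|2z_i-1|,\ i=1,\ldots,n-1\},$$
with the single linking constraint $(x-z_1)/2\le0$. Put $y_1:=x$ and $y_{i+1}:=|2y_i-1|$. For a feasible $z$, let $t_1:=z_1-x$ and $t_{i+1}:=z_{i+1}-|2z_i-1|$ be its slacks. By induction, $|z_i-y_i-t_i|\le\sum_{j<i}2^{i-j}t_j$. Hence
$$d^\top(z-y)\ge\sum_j5^{-j}t_j\Big(1-\sum_{i\ge1}(2/5)^i\Big)=\frac13\sum_j5^{-j}t_j,$$
so $Y(x)=\{y\}$. The coordinate $y_n$ alternates between $1$ and $0$ at the multiples of $2^{1-n}$. For $\epsilon<1$, no member of an $\epsilon$-cover contains two points of $\gph Y$ with $y_n=1$. Thus $N>2^{n-2}$.
\end{Example}

We next show that the dependence on $\epsilon$ in Theorem~\ref{main} cannot be improved, whatever convex sets are used.

\begin{Theorem}\label{sharp}{\bf (Optimality of the exponent)}
For each $r\ge1$ there are $c_r,\sigma_r,\epsilon_r>0$ with the following property. For $0<\sigma\le\sigma_r$ and $0<\epsilon\le\epsilon_r$, there is an instance satisfying {\rm(G)}, with coupling rank $r$, $n=2r+1$ and $L=\sqrt r$, such that with probability at least $1/2$ every $\epsilon$-cover has at least $c_r\epsilon^{-r}$ members.
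\end{Theorem}

\noindent{\bf Proof.} Let $\Delta:=20\epsilon$, and let $\psi$ be the piecewise linear interpolant of the square function on $\Delta\mathbb Z$. Write $z=(a,b,t)\in\R^r\times\R^r\times\R$, and set
$$X:=[\tfrac12,1]^r,\qquad Z:=\Big\{z\in[0,1]^n\ \Big|\ \|a\|^2+\sum_{j=1}^r\psi(b_j)\le2rt\Big\}.$$
The linking constraints are $x+Az\le0$. The mean of $A$ is $(-I,-I,0)$ and the mean of $d$ is $(0,0,1)$. In this proof, constants may depend on $r$.

\step{Locating the solutions} As $\epsilon$ and the noise tend to zero, the data converge uniformly on the cube to those of the problem
$$\min\{t\mid a+b\ge x,\ \|a\|^2+\|b\|^2\le2rt,\ z\in[0,1]^n\}.$$
For each $x\in X$ this problem has the Slater point $(\frac34,\ldots,\frac34)$ and the unique solution $(x/2,\,x/2,\,\|x\|^2/(4r))$. By compactness, the sets $Y(x)$ converge to this solution uniformly in $x$. So if $\epsilon$ and all entries of the noise are below a threshold depending only on $r$, then every solution lies in the open cube and has all $a_j\ge1/5$. We take the threshold small enough for the next step as well. We then choose $\sigma_r$ so that the noise is below it with probability at least $1/2$.

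\step{The optimality conditions} At a solution $(a,b,t)$ there are multipliers $\xi\in\R^r_+$ and $\xi_0\ge0$, and a vector $\beta$ with $2\beta_j\in\partial\psi(b_j)$, such that
$$d+A^\top\xi+2\xi_0(a,\beta,-r)=0.$$
For small noise, $d$ is not in the row space of $A$, so $\xi_0>0$. Thus
$$(a,\beta,-r)=-A^\top\xi'-\xi_0'd,\qquad\mbox{where }(\xi',\xi_0'):=(\xi,1)/(2\xi_0).$$
The first and last blocks of this equation determine $(\xi',\xi'_0)$ as an affine function of $a$ that is close to $(a,r)$. The middle block then gives $\beta=Ta+e$, where $T$ and $e$ depend only on the noise and $T$ is close to $I$. We may assume that $T$ and $T^{-1}$ have norm at most $2$ with respect to $\|\cdot\|_\infty$. Also $\xi'>0$, because all $a_j\ge1/5$. By complementarity,
\begin{equation}\label{active}
x=-A(a,b,t),\qquad 2rt=\|a\|^2+\sum_j\psi(b_j).
\end{equation}

\step{Members of a cover are small} The relation $2\beta_j\in\partial\psi(b_j)$ describes a staircase. It can be written as $\beta_j-b_j=\Theta(\beta_j+b_j)$, where $\Theta$ is a $1$-Lipschitz triangular wave whose extreme values $\pm\Delta/2$ alternate at spacing $\Delta$.

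Let $S$ be a member of an $\epsilon$-cover. For $(x,a,b,t)\in S$ put $\beta:=Ta+e$. Comparison with a solution at $x$ gives
$$|\beta_j-b_j-\Theta(\beta_j+b_j)|\le6\epsilon.$$
Suppose that $\beta_j+b_j$ changes by at least $3\Delta$ along a segment in $S$. On this segment $\beta_j-b_j$ is an affine function of $\beta_j+b_j$, and the latter passes three consecutive extrema of $\Theta$. Taking the second difference at these points gives $2\Delta\le24\epsilon$, which is false.

So both $\beta_j+b_j$ and $\beta_j-b_j$ vary by $O(\epsilon)$ on $S$, and the same follows for $a$ and $b$. It also holds for the components $a,b$ of the solutions at those $x$ that occur in $S$. By \eqref{active}, these $x$ form a set of diameter $O(\epsilon)$. Such sets must cover $X$, and the bound follows. $\hfill\Box$

\section{Global Optimal Values by Convex and Semidefinite Programs}

Let $G$ be the closed convex set of pairs satisfying the robust upper-level constraints of \eqref{RP}. In this section $f$ is Lipschitz on $X\times[0,1]^n$, as every polynomial is. Let $\ell$ be a Lipschitz constant for the norm $\|\cdot\|_\infty$, chosen so that also $\|\tilde b_i\|_1\le\ell$ throughout each $\widetilde U_i$. An infeasible problem has value $+\infty$.

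With the cover of Theorem~\ref{main} we associate the relaxation
\begin{equation}\label{Re}\tag{${\rm R}_\epsilon$}
\min_{1\le\nu\le N}\ \min\{f(x,z)\mid(x,z)\in S_\nu\cap G\}.
\end{equation}
If $f$ is convex, it consists of $N$ independent convex programs. The number $m$ of leader variables is not restricted.

\begin{Theorem}\label{value}{\bf (Robust global values without regularity conditions)}
Assume {\rm(G)} and let $\epsilon\in(0,1]$. Almost surely, the following statements hold.

{\rm(i)} $Y(x)$ has at most one element for every $x\in X$, and $\gph Y$ is compact. In particular, \eqref{RP} has a global solution whenever it is feasible.

{\rm(ii)} $\val({\rm R}_\epsilon)\le\val({\rm RP})$. If $(\hat x,\hat z)$ solves \eqref{Re} and $\hat y\in Y(\hat x)$, then
$$f(\hat x,\hat y)\le\val({\rm R}_\epsilon)+\ell\epsilon,$$
and $(\hat x,\hat y)$ violates each robust upper-level constraint by at most $\ell\epsilon$.

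{\rm(iii)} If the upper-level constraints do not involve $y$, then this pair is feasible for \eqref{RP}, and
$$\val({\rm R}_\epsilon)\le\val({\rm RP})\le\val({\rm R}_\epsilon)+\ell\epsilon.$$

{\rm(iv)} In all cases, $\lim_{j\to\infty}\val({\rm R}_{1/j})=\val({\rm RP})$.
\end{Theorem}

\noindent{\bf Proof.} Almost surely, Theorem~\ref{main} provides covers for the accuracy $\epsilon$ and for all accuracies $1/j$. Two elements of $Y(x)$ are then within $1/j$ of each other for all $j$, so they coincide. Moreover, $\gph Y$ is the intersection over $j$ of the compact unions of these covers. This proves (i).

The inequality between the values in (ii) holds because the cover contains $\gph Y$. The rest of (ii), and (iii), follow from $\|\hat z-\hat y\|_\infty\le\epsilon$.

For (iv), let $f_*:=\liminf_j\val({\rm R}_{1/j})$. By (ii) it suffices to show that $f_*\ge\val({\rm RP})$, and we may assume that $f_*<\infty$. Along a subsequence, solutions $(x_j,z_j)$ of $({\rm R}_{1/j})$ converge to a point $(x,z)\in G$ with $f(x,z)=f_*$. Their distances to the closed set $\gph Y$ tend to zero, so $(x,z)$ is feasible for \eqref{RP}. $\hfill\Box$

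\begin{Remark}{\bf (Spectrahedral, ball and box uncertainty)}
Let $U_j=\{u\mid A_j^0+\sum_{i=1}^su^iA_j^i\succeq0\}$ be a compact spectrahedron, as in \cite{CJ}. After passing to its affine hull and removing the common kernel of the matrices, we may assume that this matrix inequality is strictly feasible. This concerns only the description of $U_j$ and places no condition on the follower's problem. By semidefinite duality, the $j$th linking constraint holds exactly when there is $V_j\succeq0$ with
$${\rm tr}(A_j^iV_j)=b_j^i-a_j^{i\top}z\quad(i=1,\ldots,s),\qquad
c_j^\top x+a_j^{0\top}z+{\rm tr}(A_j^0V_j)\le b_j^0.$$
If $X$, $Z$ and $G$ are given by constraints of the same kind, then each elementary program is an SDP of size polynomial in the input. So is each problem in \eqref{Re} when $f$ is linear or convex quadratic, or is given by a semidefinite representation of its epigraph. For linear $f$, all these problems are second-order cone programs under ball uncertainty and linear programs under box uncertainty. No vertices of boxes are enumerated.
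\end{Remark}

For nonconvex objectives we refine the cover until the follower's variables are nearly constant on each piece.

\begin{Theorem}\label{nonconvex}{\bf (Nonconvex polynomial objectives)}
Assume {\rm(G)}, let $X\subset[0,1]^m$, and let $\epsilon\in(0,1]$. There is a procedure that almost surely either proves \eqref{RP} infeasible or finds $\hat x\in X$ and $\hat y\in Y(\hat x)$ such that
$$f(\hat x,\hat y)\le\val({\rm RP})+3\ell\epsilon$$
and each robust upper-level constraint is violated by at most $\ell\epsilon$. Besides the work in Theorem~\ref{main}, it needs an expected number of at most
$$(r+1)^{O(r)}\Big(\frac{n+L}{\sigma}\Big)^r\epsilon^{-(2r+1)}\lceil1/\epsilon\rceil^m$$
convex programs and evaluations of $f$.
\end{Theorem}

\noindent{\bf Proof.} The case $K=\emptyset$ is trivial. Suppose first that the algorithm does not stop in Step 1. For each narrow center $p$, let $\Pi:=p+\theta D(p)$, so that $\omega\le\epsilon$ on $P\cap\Pi$. Cut $\Pi$ into $\lceil2\theta/\epsilon\rceil^k$ congruent parallelepipeds.

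Let $(v,z),(v',z')\in K$ lie over the same small parallelepiped. Then $\pi(v,z)-\pi(v',z')=\epsilon e$ with $e\in D(p)$. Choose $(v_\pm,z_\pm)\in K$ over $p\pm e$. The two points
$$\frac{(v,z)+\frac\epsilon2(v_-,z_-)}{1+\frac\epsilon2}\qquad\mbox{and}\qquad
\frac{(v',z')+\frac\epsilon2(v_+,z_+)}{1+\frac\epsilon2}$$
belong to $K$ and have the same image, which lies in $P\cap\Pi$. Hence
\begin{equation}\label{diam}
\|z-z'\|_\infty\le\Big(1+\frac\epsilon2\Big)\epsilon+\frac\epsilon2\|z_+-z_-\|_\infty\le2\epsilon.
\end{equation}
If instead the algorithm stops in Step 1, then $\omega\le\epsilon$ on all of $P$. In that case construct $p_0$ and $D(p_0)$ within the affine hull of $P$, which is found by at most $2k$ linear optimizations. By \eqref{frame} and \eqref{start}, $P\subset p_0+\theta D(p_0)$, and the same argument applies with $p=p_0$.

Now subdivide each member of the cover according to the small parallelepiped that contains $\Lambda(x,z)$, and according to a grid of $\lceil1/\epsilon\rceil^m$ cubes for $x$. By Lemma~\ref{shadow}(i) and \eqref{diam}, each resulting convex piece has diameter at most $2\epsilon$ for $\|\cdot\|_\infty$. Find a point of $G$ in every piece that meets $G$. If there is none, then \eqref{RP} is infeasible. Otherwise the best of these points, $(\hat x,\hat z)$, satisfies $f(\hat x,\hat z)\le\val({\rm RP})+2\ell\epsilon$. Replacing $\hat z$ by $\hat y\in Y(\hat x)$ changes $f$ and each constraint by at most $\ell\epsilon$. The count follows from Theorem~\ref{main}. $\hfill\Box$

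\section{Appendix: The Exponent Must Grow with the Rank}

Theorem~\ref{sharp} concerns covers. The next result applies to any algorithm that reads the digits of the perturbed data. We use the following theorem of \cite{CHKX}: under the exponential time hypothesis, the existence of an $r$-clique in a graph on $J$ vertices cannot be decided in time $g(r)J^{o(r)}$ for any computable $g$. The same reduction applies to randomized algorithms under the randomized hypothesis.

\begin{Proposition}\label{eth}{\bf (A conditional lower bound)}
Assume the randomized exponential time hypothesis. No algorithm computes $\val({\rm RP})$ under {\rm(G)} within additive error $\epsilon$, with probability at least $3/4$, in time $g(r)\,({\rm size}/(\sigma\epsilon))^{o(r)}$. Here $g$ is computable and {\rm size} is the encoding length of the mean instance. This holds even for linear $f$, polyhedral $Z$ and one-point uncertainty sets.
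\end{Proposition}

\noindent{\bf Proof.} Let $r,J\ge2$. Identify the vertices of a graph with $V:=\{i/(2J)\mid i=1,\ldots,J\}$, and let $E\subset V^2$ be its symmetric edge set. Define
\begin{align*}
\chi(t)&:=\max\big(\{0\}\cup\{(a+a')t-aa'\mid a,a'\mbox{ consecutive in }V\}\big),\\
\psi(t,t')&:=\max\{2at-a^2+2bt'-b^2\mid(a,b)\in E\cup\{(0,0)\}\}.
\end{align*}
Both functions are convex, nondecreasing and $1$-Lipschitz in each argument.

Let $X:=[1/(2J),1/2]^r$. The follower has $n=2r+\binom r2$ variables $z_i,z'_i,z_{ij}\in[0,1]$ and minimizes their sum. The linking constraints are $z_i\ge x_i$, and $Z$ is given by $z_i'\ge\chi(z_i)$ and $z_{ij}\ge\psi(z_i,z_j)$ for $i<j$. Without noise, the point $y(x)$ at which all these constraints are tight is the componentwise least feasible point, and hence the unique solution.

Put $f(x,y):=(r-1)\sum_iy_i'-\sum_{i<j}y_{ij}$. On $X$ we have $\chi(x_i)\ge x_i^2$, so
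$$f(x,y(x))\ge\sum_{i<j}\dist\big((x_i,x_j),\,E\cup\{(0,0)\}\big)^2,$$
with equality on $V^r$. The optimal value is therefore $0$ if there is an $r$-clique. If there is none, rounding $x$ to a nearest point of $V^r$ produces a pair outside $E$, and the value is at least $1/(16J^2)$.

Now suppose that all entries of the noise are at most $\zeta:=1/(700rn^2J^2)$ in absolute value. Let $x^\pm:=x\pm n\zeta{\bf1}$, and let $\tilde y$ solve the perturbed follower's problem at $x$. Then $\tilde y\ge y(x^-)$. The point $y(x^+)$ is feasible for the perturbed problem, so ${\bf1}^\top\tilde y\le{\bf1}^\top y(x^+)+n\zeta$. It follows that $\|\tilde y-y(x^-)\|_1\le5n^2\zeta$ and $\|\tilde y-y(x)\|_1\le7n^2\zeta$. Hence the optimal value changes by at most $7rn^2\zeta=1/(100J^2)$.

For noise of standard deviation $\zeta/(10n)$, Chebyshev's inequality shows that this event has probability at least $0.99$. Dividing the cost and the linking constraints by $2$ gives the normalization in (G), with $\sigma=\zeta/(20n)$. An algorithm as in the statement, run with $\epsilon=1/(100J^2)$, would thus decide the clique problem with probability at least $0.74$ in time $g'(r)J^{o(r)}$ for a computable $g'$. $\hfill\Box$

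\end{document}
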